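# A Passivity Theorem for Multivariable Generalized Super-Twisting Control of Minimum-Phase Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much linear gain the Multivariable Generalized Super-Twisting Algorithm (MGSTA) needs on a linear time-invariant plant of relative degree one with Hurwitz internal dynamics. For scalar loop gains, the answer is the shortage of passivity $\nu$ of the linear subsystem. If the linear proportional gain is at least $\nu$, the unperturbed loop is globally asymptotically stable and slides after a finite time, for every inertia matrix and every positive integral gain. If it is positive and less than $\nu$, some inertia and integral gain produce unbounded solutions. In particular, passive internal dynamics need no linear term, whatever their order or size. We also give an explicit condition for rejecting Lipschitz disturbances, tight within a factor of 15 on a two-input family of plants. For full-matrix gains and uncertain input matrices, we give sufficient conditions, based on Linear Matrix Inequalities (LMIs) and a static-gain test, that apply when the integral gain is small.

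## 1 Introduction

The super-twisting algorithm [1] rejects Lipschitz disturbances exactly with a continuous control signal. Its generalized version [2] adds linear terms to cope with perturbations that grow with the state, and a unit vector version was introduced in [3]. For the scalar algorithm acting on an integrator, the admissible gains are known exactly [4].

Internal dynamics and state-dependent terms have mostly been handled by dominating them, with variable gains in [5] and sufficiently large constant gains in [6]. Geromel, Nunes and Hsu [7] connect the MGSTA to an uncertain linear subsystem and derive design LMIs from a max-type Lyapunov function. Theirs is a small-gain argument, which ignores the phase of the linear subsystem and requires a linear term in the controller. Nunes and Hsu [8] tighten the LMIs and exploit a stabilizing static term, for plants without internal dynamics and again with a linear term. Passivity is used in [9] to design full-matrix gains under input matrix uncertainty.

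The example in [7] is a chain of masses, springs and dampers. This raises a question that we have not found in the literature: *must the MGSTA dominate the internal dynamics, or only make up for their lack of passivity?* The passivity theorem does not settle it directly, because the MGSTA is not a passive operator.

We show that making up for the lack of passivity is enough. With Hurwitz internal dynamics and scalar loop gains, a single frequency-domain inequality gives global stability and finite-time sliding of the unperturbed loop. One more explicit inequality covers Lipschitz disturbances (Theorem 1). When a linear term is present, the first inequality is also necessary for stability with all inertias and integral gains (Theorem 2). On a simple family of plants, the conditions of [7] demand arbitrarily large linear gains where none is needed. Theorem 3 treats full-matrix gains under strict hypotheses and with small integral action.

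Several ingredients are classical. Differentiating a loop to exploit a monotone nonlinearity goes back to slope-restricted absolute stability [10] and underlies Krasovskii passivity [11]. Popov-type results for low-gain integral control are in [12]. For a scalar integrator without linear terms, our energy function is one part of the Lyapunov function of [13]. Converse passivity theorems are in [14], [15]. The main new tool is a weighted estimate that carries the singular super-twisting dissipation through the memory of the linear subsystem (Lemmas 2 and 3).

Section 2 states the problem and Section 3 derives the estimates. Sections 4 and 5 prove sufficiency and necessity for scalar gains. Section 6 treats matrix gains, Section 7 revisits the chain of trailers, and Section 8 concludes.

### 1.1 Notation

We write $\operatorname{He}X=(X+X^*)/2$, and $\bullet$ denotes a symmetric block. The symbol $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the $L^1$, $L^2$ norms in time. A subscript $0$ on a signal marks its initial value. The relation $X\lesssim Y$ means that $X$ is at most a constant times $Y$, where the constant is independent of the solution, the admissible disturbance and the time horizon.

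## 2 Problem statement

Consider a linear subsystem $\mathcal S_L$ coupled to a sliding variable $\sigma\in\mathbb R^n$,

$$\dot\zeta=A\zeta+E\sigma,\qquad y=C\zeta+D\sigma, \tag{1}$$

$$M\dot\sigma=y+Bu+f(t), \tag{2}$$

and controlled by the MGSTA

$$u=cK_1\sigma+K_2\eta,\qquad \dot\eta=c^2\sigma,\qquad c=\|\sigma\|^{-1/2}+\alpha,\quad\alpha\ge0. \tag{3}$$

Two assumptions hold throughout.

**(A1)** All matrices are constant, $M=M^T>0$, and $A$ is Hurwitz. The state $\zeta$ may be absent.

**(A2)** The disturbance $f$ is Lipschitz with constant $\delta\ge0$.

The model of [7] has $M=I$ and $\alpha>0$. It can be premultiplied by any *inertia* $M$, and its extra feedback $K_0\zeta$ amounts to replacing $C$ by $C+BK_0$.

Put $L_i=-BK_i$, $z=L_2\eta-f$ and $\chi(\sigma)=\sigma/\|\sigma\|^{1/2}$, with $\chi(0)=0$. The closed loop consists of (1) and

$$M\dot\sigma=y-L_1(\chi+\alpha\sigma)-z,\qquad \dot z=L_2g-\dot f, \tag{4}$$

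where $g=c^2\sigma$ if $\sigma\neq0$ and $\|g\|\le1$ if $\sigma=0$. Solutions are taken in the sense of Filippov [16]. They exist for all $t\ge0$ because the right-hand side grows at most linearly.

Let $x=(\zeta,\sigma,z)$. We call the loop **$\delta$-stable** if $x=0$ is Lyapunov stable, uniformly over the disturbances in (A2), and every solution tends to zero and has $\sigma=\dot\sigma=0$ after a finite time.

The loop has **scalar gains** if $L_1=k_1I$ and $L_2=k_2I$ with $k_1,k_2>0$. This covers a known full row rank $B$ with an unknown inertia. It also covers an unknown symmetric positive definite input matrix in the model of [7], after premultiplication by its inverse. At large amplitudes the controller then behaves as a PI law with the **linear gains**

$$k_P=\alpha k_1,\qquad k_I=\alpha^2k_2 .$$

Let $H(s)=D+C(sI-A)^{-1}E$ and $h(t)=Ce^{At}E$. We use three plant constants:

$$\nu=\sup_{\omega\in\mathbb R}\lambda_{\max}\operatorname{He}H(j\omega),\qquad m_e=\|M\|+\frac98\int_0^\infty t\|h(t)\|\,dt,\qquad \mu=\min_{h_0\in\mathbb R}\|H(0)-h_0I\|.$$

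The number $\nu$ is the shortage of passivity of the map $\sigma\mapsto-y$, and we call $\mathcal S_L$ passive if $\nu\le0$. The number $m_e$ is an effective inertia: for a mass attached through a damper, the integral equals that mass. The number $\mu$ measures the anisotropy of the static load and vanishes when $n=1$.

## 3 Dissipation analysis

Along a solution, write

$$r=\|\sigma\|,\qquad v=\dot\sigma,\qquad p=\dot\zeta,\qquad a=\frac{\|v\|}{r^{1/4}},\qquad N=r+r^2+\|v\|^2+\|p\|^2,$$

with $a=0$ where $r=0$. Since $A$ is invertible, $x\mapsto(\sigma,v,p)$ is a homeomorphism fixing the origin. In particular, $v$ and $p$ are continuous, and

$$\dot p=Ap+Ev,\qquad \dot y=Ce^{At}p_0+Dv+h*v. \tag{5}$$

Two facts deal with the set $\{r=0\}$. First, $v=0$ and $\dot r=0$ almost everywhere on it, because zeros of $\sigma$ with $v\ne0$ are isolated. Second:

**(Z)** If a continuous function $F$ vanishes on $\{r=0\}$ and is locally absolutely continuous on $\{r>0\}$, with derivative integrable over $[t_1,t_2]\cap\{r>0\}$, then $F(t_2)-F(t_1)$ equals the integral of $\dot F$ over that set.

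This follows by summing over the components of the set.

### 3.1 The energy estimate

The MGSTA is not passive from $\sigma$ to $-u$. Take $n=1$, $B=1$ and $\eta_0=0$. Hold $\sigma$ at a positive value until $\eta=\bar\eta$, and then at a negative value of larger modulus until $\eta=0$. If $c_1>c_2$ are the two values of $c$, then

$$-\int\sigma u=\tfrac12k_2\bar\eta^2\,(c_1^{-2}-c_2^{-2})+O(\bar\eta),$$

which tends to $-\infty$ as $\bar\eta\to\infty$. We therefore work with the differentiated loop.

For $\beta\ge0$ and $\epsilon>0$, consider the conditions

$$\operatorname{He}\big(\alpha L_1-H(j\omega)\big)\ge\beta I\quad\text{for all }\omega\in\mathbb R, \tag{6}$$

$$\operatorname{He}\big(L_1(I-\tfrac12ee^T)\big)\ge\epsilon I\quad\text{for all unit }e\in\mathbb R^n. \tag{7}$$

**Lemma 1.** *If (6) and (7) hold, then for every solution and every $T>0$,*

$$\Big[\tfrac12v^TMv\Big]_0^T+\int_0^T\big(\epsilon a^2+\beta\|v\|^2\big)\le\int_0^Tv^T\big(Ce^{At}p_0-\dot z\big). \tag{8}$$

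*In particular, $a\in L^2(0,T)$.*

**Proof.** We use the difference quotients $\Delta F(t)=(F(t+\tau)-F(t))/\tau$, since $v$ is not known to be absolutely continuous. From (4),

$$\Big[\tfrac12\Delta\sigma^TM\Delta\sigma\Big]_0^T+\int_0^T\Delta\sigma^TL_1\Delta\chi=\int_0^T\Delta\sigma^T(\Delta y-\alpha L_1\Delta\sigma-\Delta z).$$

The Jacobian of $\chi$ is $r^{-1/2}(I-\frac12ee^T)$ with $e=\sigma/r$, and $\chi$ is absolutely continuous on every line segment. Hence (7) gives $\Delta\sigma^TL_1\Delta\chi\ge0$. Where $r>0$, the limit of this expression as $\tau\downarrow0$ is at least $\epsilon a^2$.

Moreover, $\Delta\sigma\to v$ and $\Delta y\to\dot y$ uniformly on $[0,T]$, and $\Delta z\to\dot z$ boundedly almost everywhere. Fatou's lemma yields

$$\Big[\tfrac12v^TMv\Big]_0^T+\epsilon\int_0^Ta^2\le\int_0^Tv^T(\dot y-\alpha L_1v-\dot z).$$

Parseval's identity for $v$ truncated to $[0,T]$, together with (6), gives

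$$\int_0^Tv^T(Dv+h*v-\alpha L_1v)\le-\beta\int_0^T\|v\|^2 .$$

Now (8) follows from (5). $\square$

### 3.2 The memory of the linear subsystem

To absorb a disturbance we need a reverse estimate, which bounds $\int\sqrt r$ by $\int a^2$. The obstacle is that $\mathcal S_L$ mixes instants at which the weight $r^{-1/2}$ is very different. The next lemma overcomes it. We write $\chi(t)$ for $\chi(\sigma(t))$.

**Lemma 2.** *Let $a\in L^2(0,T)$ and $\bar\chi(t)=\chi(\min\{t,T\})$. For every $s\ge0$,*

$$\int_0^T\|\bar\chi(t+s)-\chi(t)\|\,\|v(t)\|\,dt\le\frac98\,s\int_0^Ta^2 .$$

**Proof.** Let $\psi(\sigma)=\sigma/\|\sigma\|^{1/4}$, with $\psi(0)=0$. We claim that

$$\|\sigma\|^{1/4}\,\|\chi(\sigma')-\chi(\sigma)\|\le\tfrac98\|\psi(\sigma')-\psi(\sigma)\|\qquad\text{for all }\sigma,\sigma'. \tag{9}$$

By homogeneity, take $\|\sigma\|=1$ and $\|\sigma'\|=\rho^4$. The squares of both sides are affine in the cosine of the angle between $\sigma$ and $\sigma'$, so it suffices to check the cosines $\pm1$. The first case follows from $|\rho^2-1|\le|\rho^3-1|$. The second is $8(1+\rho^2)\le9(1+\rho^3)$, which holds because $\max_{\rho\ge0}(8\rho^2-9\rho^3)=2048/2187<1$.

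On $\{r>0\}$ we have $\|\dot\psi\|\le a$. By (Z) and (9), the integrand in the lemma is almost everywhere at most

$$\tfrac98\,a(t)\int_t^{\min\{t+s,T\}}a .$$

Integrating in $t$ and applying the Cauchy–Schwarz inequality proves the claim. $\square$

**Lemma 3.** *Let $L_1=k_1I$ and $a\in L^2(0,T)$. Then*

$$\int_0^T\chi^T\dot z\le m_e\int_0^Ta^2+\mu\int_0^T\sqrt r\,\|v\|+R_T, \tag{10}$$

*where $0\le R_T\lesssim N(0)+N(T)+\|p_0\|\sup_{[0,T]}\sqrt r$.*

**Proof.** Let

$$U=\chi^TMv+k_1\big(\tfrac12r+\tfrac23\alpha r^{3/2}\big),$$

so that $|U|\lesssim N$. On $\{r>0\}$ we have $\chi^T\dot\chi=\dot r/2$ and $\chi^Tv=\sqrt r\,\dot r$. There, (4) gives

$$\dot U=\dot\chi^TMv+\chi^T\dot y-\chi^T\dot z,\qquad|\dot\chi^TMv|\le\|M\|a^2 .$$

By (Z),

$$\int_0^T\chi^T\dot z\le U(0)-U(T)+\|M\|\int_0^Ta^2+\int_0^T\chi^T\dot y .$$

In the last integral, insert (5) and exchange the order of integration. Using $D+\int_0^\infty h=H(0)$ and $\int_\tau^\infty h=-CA^{-1}e^{A\tau}E$, we obtain

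$$\begin{aligned}\int_0^T\chi^T\dot y={}&\int_0^\infty\!\!\int_0^T\big(\bar\chi(t+s)-\chi(t)\big)^Th(s)v(t)\,dt\,ds+\int_0^T\chi^TH(0)v\\&+\chi(T)^TCA^{-1}\big(p(T)-e^{AT}p_0\big)+\int_0^T\chi^TCe^{At}p_0 .\end{aligned}$$

Lemma 2 bounds the first term by $(m_e-\|M\|)\int_0^Ta^2$. For the second, choose $h_0$ attaining $\mu$. Then

$$\chi^TH(0)v\le\tfrac23h_0\tfrac{d}{dt}r^{3/2}+\mu\sqrt r\,\|v\|.$$

The resulting boundary terms and the last two terms of the identity obey the bound stated for $R_T$. $\square$

### 3.3 A criterion for second-order sliding

**Lemma 4.** *Let $x$ be a bounded solution for which $J(t)=\int_t^\infty(a^2+\sqrt r)$ is finite. Then $x(t)\to0$. If also $J(t)\lesssim r(t)+\|v(t)\|^2$ for all large $t$, then $\sigma=\dot\sigma=0$ after a finite time.*

**Proof.** Almost everywhere,

$$-\dot J=a^2+\sqrt r\ge(r+\|v\|^2)^{1/2}.$$

The right-hand side is therefore integrable. It is uniformly continuous because $x$ and $\dot x$ are bounded. Barbalat's lemma gives $(\sigma,v)\to0$, and (5) gives $p\to0$. Thus $x\to0$.

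Under the additional hypothesis, $\sqrt J\lesssim-\dot J$ for almost all large $t$. Hence $J$ reaches zero in finite time, and $r\equiv0$ from then on. $\square$

## 4 Stability and disturbance rejection with scalar gains

**Theorem 1.** *Assume (A1), (A2), scalar gains and $\alpha k_1\ge\nu$, where $\alpha\ge0$.*

*(a) The loop is $0$-stable for every $M>0$ and every $k_2>0$.*

*(b) For $\delta>0$, it is $\delta$-stable if*

$$k_2>\delta+\frac{4m_e\delta^2}{k_1^2}+\frac{2\mu\delta}{\alpha k_1}. \tag{11}$$

*Here $\mu/\alpha$ means $0$ if $\mu=0$, and $+\infty$ if $\alpha=0<\mu$.*

**Proof.** Conditions (6) and (7) hold with $\beta=0$ and $\epsilon=k_1/2$. Define

$$W=\tfrac12v^TMv+k_2\Phi(r),\qquad \Phi(r)=r+\tfrac43\alpha r^{3/2}+\tfrac12\alpha^2r^2,\qquad b=r^{1/4}+\alpha r^{3/4}.$$

Almost everywhere,

$$v^Tg=\tfrac d{dt}\Phi(r),\qquad\chi^Tg=b^2\ge\sqrt r,\qquad ab=(1+\alpha\sqrt r)\|v\|.$$

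Lemmas 1 and 3 therefore give

$$W(T)+\frac{k_1}2\int_0^Ta^2\le\delta\int_0^Tab+R_T', \tag{12}$$

$$(k_2-\delta)\int_0^Tb^2\le m_e\int_0^Ta^2+\mu\int_0^T\frac{\sqrt r}{1+\alpha\sqrt r}\,ab+R_T, \tag{13}$$

where $0\le R'_T\lesssim N(0)+\|p_0\|\sup_{[0,T]}\sqrt W$.

*Step 1: convergence for $\delta=0$.* Inequality (12) gives $\sup W+\|a\|_2^2\lesssim N(0)$, and then (5) gives $\sup\|p\|^2\lesssim N(0)$. So the origin is stable and each solution is bounded. In (13), both $R_T$ and the factor multiplying $ab$ are now bounded. The Cauchy–Schwarz inequality shows that $b\in L^2(0,\infty)$, and Lemma 4 gives $x\to0$.

*Step 2: convergence under (11).* Fix a solution and a time $T_0$. Freeze $f$ after $T_0$ and continue the solution accordingly. By Step 1, the modified solution tends to zero, and $\|a\|_2$, $\|b\|_2$ and $\bar W=\sup W$ are finite.

Put $\Lambda=N(0)+\|p_0\|\bar W^{1/2}$. Take the supremum over $T$ in (12), and let $T\to\infty$ in (13), so that $N(T)\to0$. For a constant $\Gamma$ independent of the solution and of $T_0$,

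$$\max\Big\{\bar W,\ \frac{k_1}2\|a\|_2^2\Big\}\le\delta\|a\|_2\|b\|_2+\Gamma\Lambda,$$

$$(k_2-\delta)\|b\|_2^2\le m_e\|a\|_2^2+\frac\mu\alpha\|a\|_2\|b\|_2+\Gamma\Lambda .$$

The first inequality implies $\|a\|_2\le(2\delta/k_1)\|b\|_2+(2\Gamma\Lambda/k_1)^{1/2}$. Substitution into the second gives

$$\Big(k_2-\delta-\frac{4m_e\delta^2}{k_1^2}-\frac{2\mu\delta}{\alpha k_1}\Big)\|b\|_2^2\lesssim\Lambda^{1/2}\|b\|_2+\Lambda .$$

The bracket is positive by (11). Hence $\bar W+\|a\|_2^2+\|b\|_2^2\lesssim\Lambda$. Absorbing $\|p_0\|\bar W^{1/2}$ by Young's inequality, we get

$$\sup W+\|a\|_2^2+\|b\|_2^2\lesssim N(0). \tag{14}$$

Since $T_0$ is arbitrary, (14) holds for the original solution. Together with (5), it gives stability and boundedness. Lemma 4 gives $x\to0$.

*Step 3: finite-time sliding.* In either case, choose $\delta'>\delta$ with $k_2>\delta'+4\|M\|\delta'^2/k_1^2$. Since $\dot y=Cp+Dv\to0$, the function $f+y$ is $\delta'$-Lipschitz on some interval $[t_0,\infty)$.

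On this interval, $(\sigma,\eta)$ solves the loop with no internal state, $H=0$ and disturbance $f+y$. That loop has $\nu=\mu=0$ and $m_e=\|M\|$, so Step 2 applies to it from any initial time $t\ge t_0$. Estimate (14) becomes $J(t)\lesssim r(t)+r(t)^2+\|v(t)\|^2$. Since $r\to0$, Lemma 4 completes the proof. $\square$

If $\mathcal S_L$ is passive, one may take $\alpha=0$. The plain unit vector super-twisting algorithm then stabilizes the unperturbed plant globally for *all* positive scalar gains, without measuring $\zeta$.

## 5 Necessity of the conditions

For $f=0$ and $\alpha>0$, write the loop as

$$\dot x=A_{PI}x+d,\qquad\|d\|\lesssim(1+\|x\|)^{1/2}.$$

Here $A_{PI}$ is the matrix of the linear loop obtained by replacing $c$ with $\alpha$.

**Lemma 5.** *If $A_{PI}$ has an eigenvalue with positive real part, the loop with $f=0$ has exponentially growing solutions.*

**Proof.** Let $s$ be an eigenvalue with the largest real part $\gamma>0$, and let $l^*A_{PI}=sl^*$ with $l\neq0$. Because $d$ is sublinear, Gronwall's inequality gives $1+\|x(t)\|\lesssim(1+\|x_0\|)e^{3\gamma t/2}$. Therefore

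$$|e^{-st}l^*x(t)-l^*x_0|\lesssim(1+\|x_0\|)^{1/2}\int_0^\infty e^{-\gamma\tau/4}d\tau .$$

Take $x_0$ to be a large multiple of a real vector not annihilated by $l^*$. Then $|l^*x(t)|\ge\frac12|l^*x_0|e^{\gamma t}$. $\square$

**Theorem 2.** *Let $A$ be Hurwitz and $0<k_P<\nu$. There exist $M>0$ and $k_I>0$ such that, for every $\alpha>0$, the loop with $f=0$ and scalar gains $k_1=k_P/\alpha$, $k_2=k_I/\alpha^2$ has exponentially growing solutions.*

**Proof.** Put $G(s)=H(s)-k_PI$. There are $\omega>0$ and a unit vector $\xi\in\mathbb C^n$ with $\operatorname{Re}\xi^*G(j\omega)\xi>0$. If $n=1$, take $\xi=1$. If $n\ge2$, perturb $\xi$ so that $V=[\operatorname{Re}\xi\ \ \operatorname{Im}\xi]$ has rank two. For $s=\varepsilon+j\omega$, define

$$k_I=\frac{\operatorname{Im}(\xi^*G(s)\xi/s)}{\operatorname{Im}(s^{-2})},\qquad q=\frac{G(s)\xi}{s}-jk_I\operatorname{Im}(s^{-2})\,\xi .$$

As $\varepsilon\downarrow0$, the numerator of $k_I$ has a negative limit and the denominator tends to zero from below. Thus $k_I\to+\infty$, while $q$ stays bounded. By construction, $\xi^*q$ is real.

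There is a real symmetric matrix $X$, bounded as $\varepsilon\downarrow0$, with $X\xi=q$. For $n=1$, take $X=q$. For $n\ge2$, put $Y=[\operatorname{Re}q\ \ \operatorname{Im}q]$ and $V^+=(V^TV)^{-1}V^T$. The matrix $V^TY$ is symmetric because $\xi^*q$ is real, so

$$X=YV^++(YV^+)^T-(V^+)^TV^TYV^+$$

is symmetric and satisfies $XV=Y$.

Set $M=X-k_I\operatorname{Re}(s^{-2})I$. Since $\operatorname{Re}(s^{-2})\to-\omega^{-2}$, this matrix is positive definite for small $\varepsilon$. It satisfies

$$\big(Ms+k_PI+(k_I/s)I-H(s)\big)\xi=0 .$$

Hence $s$ is an eigenvalue of $A_{PI}$, and Lemma 5 applies. $\square$

**Corollary 1.** *Fix $\mathcal S_L$ with $A$ Hurwitz, fix $k_P>0$, and use the scalar gains $k_1=k_P/\alpha$, $k_2=k_I/\alpha^2$. The following are equivalent.*

1. *$k_P\ge\nu$.*
2. *The loop is $0$-stable for all $M>0$, $k_I>0$ and $\alpha>0$.*
3. *For all $M>0$, $k_I>0$ and $\delta\ge0$, the loop is $\delta$-stable whenever $\alpha>0$ is small enough.*
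4. *For all $M>0$ and $k_I>0$, some $\alpha>0$ makes all solutions with $f=0$ bounded.*

**Proof.** Item 1 implies item 2 by Theorem 1(a). It also implies item 3, because as $\alpha\to0$ the left side of (11) tends to infinity and the right side stays bounded. Items 2 and 3 each imply item 4, which implies item 1 by Theorem 2. $\square$

Thus the required linear gain does not depend on the disturbance bound. Only the nonlinear terms need to grow with $\delta$.

To compare with [7], consider

$$\dot\zeta=-\zeta+\sigma,\qquad\dot\sigma=-\rho\zeta+u+f,\qquad0\le\rho\le2\bar\rho .$$

Here $\nu=\mu=0$. Theorem 1 handles any $\bar\rho$ and $\delta$ with $\alpha=0$, and restricts neither positive gain when $\delta=0$.

In the stability conditions of [7, Lemmas 1 and 2], $C+BK_0$ enters only as the off-diagonal block of one LMI. With the other variables fixed, its feasible values form a convex set symmetric about zero. If this set contains $K_0$ and $K_0-2\bar\rho$, it contains $\bar\rho$. Any certified $(\alpha,K_1,K_2)$ must therefore also stabilize the plant with $\rho=-\bar\rho$ and $K_0=0$. By Lemma 5, the polynomial

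$$(s+1)(s^2+k_Ps+k_I)-\bar\rho s$$

then has no root in the open right half-plane. Its coefficients must be nonnegative, which forces $k_P+k_I\ge\bar\rho$.

We next show that each term of (11) reflects a real limitation.

**Proposition 1.** *Let $n=2$, $M=mI$ and $H(s)\equiv\mu\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ with $\mu>0$, so that $\nu=0$. For scalar gains, put*

$$\delta_1=\min\Big\{k_2,\ k_1\sqrt{k_2/m},\ \frac{27\alpha k_1k_2}{4\mu}\Big\}.$$

*The loop is $\delta$-stable for $\delta\le\delta_1/15$ and is not $\delta$-stable for $\delta>\delta_1$.*

**Proof.** For $0<\delta\le\delta_1/15$, the right side of (11) is at most $(\frac1{15}+\frac4{225}+\frac9{10})k_2<k_2$. The case $\delta=0$ is Theorem 1(a).

Identify $\mathbb R^2$ with $\mathbb C$, so that $H=-j\mu$. For constant $r>0$, the function $\sigma=re^{j\omega t}$ yields a solution of (4) with

$$\dot f=(k_2c^2-m\omega^2-\mu\omega+j\omega k_1c)\,\sigma .$$

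For $\omega=0$, this gives $\|\dot f\|=k_2c^2r$. For the positive root of $m\omega^2+\mu\omega=k_2c^2$, it gives

$$\|\dot f\|=k_1c\omega r\le\min\Big\{k_1\sqrt{k_2/m}\;c^2r,\ \frac{k_1k_2}{\mu}c^3r\Big\}.$$

Finally, $\inf_rc^2r=1$ and $\inf_rc^3r=27\alpha/4$. So every $\delta>\delta_1$ admits a solution that does not converge. $\square$

For $\alpha=0$, this lossless gyroscopic plant is stabilized by all positive gains and yet has zero global disturbance margin.

## 6 LMI-based conditions for full-matrix gains

We now allow $L_1$ and $L_2$ to be nonsymmetric. Write $K_2=\kappa K$ with $\kappa>0$, and put $L=-BK$.

**Theorem 3.** *Assume (A1), (A2), and (6)–(7) with $\beta,\epsilon>0$. Suppose that some $Q=Q^T>0$ satisfies*

$$\operatorname{He}(L^TQL_1)>0,\qquad\operatorname{He}\big(L^TQ(\alpha L_1-H(0))\big)>0. \tag{15}$$

*Then there are $\kappa_*,d_*>0$ such that the loop is $\delta$-stable whenever $0<\kappa\le\kappa_*$ and $\delta\le d_*\kappa$. These constants can be chosen uniformly over any compact set of plants satisfying the hypotheses.*

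**Proof.** Take $d_*\le1$. The constants in (16)–(18) below do not depend on $\kappa$. Let $w=1+r^{-1/2}$, and set

$$I_1^2=\int_0^Tw\|v\|^2,\qquad I_2^2=\int_0^Twc^2r^2,$$

with both integrands zero where $r=0$. Both integrals are finite, the first by Lemma 1. Since $wcr\ge1$ and $\alpha\le c\lesssim w$, we have on $[0,T]$

$$\|v\|_1\le I_1I_2,\qquad\int_0^T\|v\|\|g\|\lesssim I_1I_2,\qquad\|v\|_2\le I_1,\qquad\alpha\|r\|_2\le I_2. \tag{16}$$

Lemma 1 and Young's inequality now give

$$\|v(T)\|^2+I_1^2\lesssim\|v_0\|^2+\|p_0\|^2+\kappa^2I_2^2. \tag{17}$$

Since $y=H(0)\sigma+CA^{-1}p$, equation (4) can be written as $z=-\Theta-\pi$, where

$$\Theta=(cL_1-H(0))\sigma,\qquad\pi=Mv-CA^{-1}p .$$

By (15), $\Theta^TQLg\ge\lambda wc^2r^2$ for some $\lambda>0$. Also $\|\Theta\|\lesssim wr\le wc^2r^2$ and $\|g\|\lesssim1+\alpha r$. For small $d_*$ and some constant $\Gamma$, it follows that

$$\frac d{dt}\frac{z^TQz}{2\kappa}=-(\Theta+\pi)^TQ\Big(Lg-\frac{\dot f}\kappa\Big)\le-\frac\lambda2wc^2r^2+\Gamma\|\pi\|(1+\alpha r).$$

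By (5) and (16), $\|\pi\|_1\lesssim\|p_0\|+I_1I_2$ and $\|\pi\|_2\lesssim\|p_0\|+I_1$. Integration and Young's inequality give

$$\kappa^{-1}\|z(T)\|^2+I_2^2\lesssim\kappa^{-1}\|z_0\|^2+\|p_0\|+\|p_0\|^2+I_1^2. \tag{18}$$

For small $\kappa$, (17) and (18) combine into

$$\|v(T)\|^2+\|z(T)\|^2+I_1^2+I_2^2\lesssim\|v_0\|^2+\|z_0\|^2+\|p_0\|+\|p_0\|^2, \tag{19}$$

with a constant that may now depend on $\kappa$. By (5), this also bounds $p$, and hence $\Theta=-z-\pi$. Conditions (6) and (7) give $\sigma^T\Theta\ge\beta r^2$, so it bounds $r$ as well. All these bounds tend to zero with $x_0$, which proves stability. Lemma 4 gives $x\to0$.

For finite-time sliding, consider the plant with no internal state and $D=H(0)$. It also satisfies the hypotheses. Decrease $\kappa_*$ and $d_*$ so that (19) holds for that plant with disturbance bound $2d_*\kappa$. Our pair $(\sigma,\eta)$ solves its loop with disturbance $f+CA^{-1}p$, which eventually obeys this bound because $\dot p\to0$. For that plant, $p$ is absent and $z=-\Theta-Mv$. Thus (19) gives $J(t)\lesssim r(t)+\|v(t)\|^2$ for large $t$, and Lemma 4 applies.

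The hypotheses are open in the plant data and the constants are locally uniform. Compactness gives the last assertion. $\square$

Condition (15) is automatic if $L$ is symmetric positive definite: take $Q=L^{-1}$ and use (6) and (7). It also holds with $Q=I$ if $K=K_1$ and $\|H(0)L_1^{-1}\|<\alpha$.

Any positive margin can be enlarged at will. For $\theta>0$, the substitution

$$(x,f,\alpha,K_1,K_2)\mapsto(\theta^2x,\ \theta^2f,\ \alpha/\theta,\ \theta K_1,\ \theta^2K_2) \tag{20}$$

maps solutions to solutions. It multiplies $\delta$ by $\theta^2$ and preserves the linear gains $\alpha K_1$ and $\alpha^2K_2$.

**Corollary 2.** *Let $(A,E,C,D,B)$ range over a polytope with vertices indexed by $i$, and fix $\alpha\ge0$. Suppose that $S>0$, $K_1$ and $\tau$ satisfy, for all $i$, the LMIs*

$$\begin{bmatrix}A_i^TS+SA_i&\bullet\\E_i^TS+C_i&2\operatorname{He}(D_i+\alpha B_iK_1)\end{bmatrix}<0,\qquad\begin{bmatrix}-6\operatorname{He}(B_iK_1)-\tau I&\bullet\\K_1^TB_i^T&\tau I\end{bmatrix}>0. \tag{21}$$

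*Then, throughout the polytope, $A$ is Hurwitz and (6)–(7) hold with some $\beta,\epsilon>0$.*

**Proof.** Both LMIs extend to the polytope by convexity. The first makes $A$ Hurwitz, and evaluating it on $((j\omega I-A)^{-1}E\xi,\ \xi)$ gives (6). For (7), we use the Householder splitting of [8],

$$I-\tfrac12ee^T=\tfrac34I+\tfrac14(I-2ee^T).$$

Since $I-2ee^T$ is orthogonal,

$$8\operatorname{He}\big(L_1(I-\tfrac12ee^T)\big)\ge6\operatorname{He}L_1-\tau I-\tau^{-1}L_1L_1^T .$$

The right side is the Schur complement in the second LMI. $\square$

## 7 Application to a chain of trailers

The example of [7] has two active trailers and one passive trailer. Its masses are $m_1=1$ and $m_2,m_3\in[2,3]$. Its mass matrix is $\mathcal M=\operatorname{diag}(m_1,m_2,m_3)$, and its stiffness matrix $\mathcal K$ is positive semidefinite. The damping and actuation matrices are

$$\mathcal D=\begin{bmatrix}15&0&-15\\0&30&-30\\-15&-30&45\end{bmatrix},\qquad\mathcal T=\begin{bmatrix}I_2\\0\end{bmatrix}.$$

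For the position error $q\in\mathbb R^3$, choose $\sigma=\mathcal T^T(\dot q+2q)$. The error system has the form (1)–(2), with $A$ Hurwitz and $M=\operatorname{diag}(m_1,m_2)$. With the mixer of [7] and actuator efficiencies $\mathcal F_i$,

$$B=\begin{bmatrix}\mathcal F_1+\mathcal F_2&-\mathcal F_2\\-\mathcal F_2&\mathcal F_2+\mathcal F_3\end{bmatrix}.$$

For a harmonic motion of frequency $\omega$, the equations of motion give

$$-\operatorname{Re}\sigma^*H(j\omega)\sigma=2q^*\mathcal Kq+\omega^2q^*(\mathcal D-2\mathcal M)q .$$

Moreover, $\|\sigma\|^2\ge\omega^2\|\mathcal T^Tq\|^2$, and

$$\mathcal D-2\mathcal M+8\mathcal T\mathcal T^T\ge\begin{bmatrix}21&0&-15\\0&32&-30\\-15&-30&39\end{bmatrix}>0,$$

because $225/21+900/32<39$. Hence $\nu\le8$ for all admissible masses and all positive spring constants.

If only actuators 1 and 3 are used, at full efficiency, then $B=I$. By Theorem 1, $k_P=8$ gives $0$-stability with *every* positive integral gain. For any prescribed $\delta$, it gives $\delta$-stability once $\alpha$ is small.

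Now allow all faults with $0\le\mathcal F_i\le1$ and $\mathcal F_1+\mathcal F_2+\mathcal F_3\ge2$. This includes the total loss of any one actuator. At the four vertices of this set, and hence throughout it,

$$\tfrac{3-\sqrt5}2I\le B\le3I .$$

Take $K_1=-k_1I$, $K=-I$ and $\alpha k_1=21$. Condition (6) holds with $\beta>0$ because $21(3-\sqrt5)/2>8$. The second LMI in (21) holds with $\tau=k_1$ because $6B-I-B^2>0$, and this gives (7). Condition (15) is automatic.

By Theorem 3 and (20), for any $\delta$ one controller of this form, with a sufficiently small linear integral gain, is $\delta$-stable for all these masses and constant faults. It uses no measurement of the passive trailer.

The design in [7] covers the loss of actuator 1, feeds back all of $\zeta$, and has entries of $\alpha K_1$ above 500 in magnitude. It also uses a different sliding surface and optimizes a cost, so this is not a comparison of performance.

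## 8 Conclusion

For scalar gains and Hurwitz internal dynamics, a positive linear gain makes the unperturbed MGSTA loop globally stable for all inertias and integral gains exactly when it covers the shortage of passivity. Passive internal dynamics need no linear gain for stability. Their size enters our conditions only through the disturbance margin (11).

The converse lets the inertia and the integral gain vary, so a particular loop may be stable below the threshold. We have not proved a converse for $\alpha=0$. For full-matrix gains our conditions are only sufficient, and finding the largest admissible integral gain remains open.
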